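# Consistency Windows for an Intercept-Shifted Synthetic-Control Estimator under Infinite-Variance Shocks

Claude

*Autonomous unpublished manuscript*

## Abstract

The intercept-shifted synthetic-control estimator of the average treatment effect on the treated (ATT) is studied under weighted parallel trends when shocks have tail index $\alpha\in(1,2)$. Let $N$ be the number of donors and $L$ the pre-treatment length. When $N=o(L/\log L)$ and the ridge penalty is bounded, the estimator is consistent if and only if
$$L^{2/\alpha-1}\ll N\ll L^{\alpha+2/\alpha-2}/\log L .$$
Without those two restrictions, some ridge penalty gives consistency if and only if $L^{(2-\alpha)/\alpha}\ll N\ll L^{\alpha/(2-\alpha)}$. Lengthening the pre-period and enlarging the donor pool can therefore each destroy consistency. A robust loss combined with capped weights removes all restrictions on the relative sizes of $N$ and $L$.

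## 1 Introduction

The synthetic-control method (SCM) of Abadie et al. (2010) was given an intercept by Doudchenko and Imbens (2016) and Ferman and Pinto (2021), and was extended to staggered adoption by Ben-Michael et al. (2022). Guggisberg (2025) studies this estimator under weighted parallel trends, with a long pre-period, a rich donor pool and a vanishing ridge penalty. One aim of that paper is to allow heavy tails, but its shocks are sub-exponential and so have all moments.

This paper asks which combinations of pre-period, donor pool and penalty still work when shocks have a mean but no variance. The ATT remains well defined in that case, and averaging still removes noise. Squared imbalance, however, is dominated by outliers.

The closest results assume lighter tails. Ferman (2021) proves that SCM recovers factor loadings under bounded fourth moments, provided diluted balancing weights exist and certain maximal sample covariances vanish. Hirshberg (2021) treats sub-Gaussian noise as an implicit ridge penalty and allows exponentially many donors. Chernozhukov et al. (2018) allow polynomially many donors given more than two moments. Infinite variance has been studied in high-dimensional regression (Adomaityte et al., 2023; Agiropoulos, 2026), without measurement error in the regressors or a simplex constraint.

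To the author's knowledge, earlier work provides neither consistency of estimated SCM weights without a variance (Theorem 1) nor the exact boundaries of consistency in that setting (Theorems 2 and 3). Theorem 4 shows that the boundaries are a property of the estimator, since a modified estimator has none. The proofs delete one donor and one period at a time, a device borrowed from El Karoui et al. (2013).

## 2 Setup and notation

There are $N$ never-treated donors and $J$ treated units. Treated unit $j$ adopts at a non-random date $T_j>L$, and its fitting window is $W_j=\{T_j-L,\dots,T_j-1\}$. The untreated outcome is $Y^0_{it}$. The simplex in $\mathbb R^N$ is $\Delta$, the Euclidean norm is $\|\cdot\|$, and $a\ll b$ means $a/b\to0$.

**Observed data and estimand.** Let $Y_{it}$ be the observed outcome. For a fixed event time $k\ge0$,
$$\tau_{jk}=Y_{j,T_j+k}-Y^0_{j,T_j+k},\qquad \mathrm{ATT}_k=\frac1J\sum_j\tau_{jk}.$$

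**Estimator.** When unit $j$ is fitted, a bar denotes an average over $W_j$, and $Z_{it}=Y_{it}-\bar Y_i$. For $\lambda\ge0$,
$$\hat w_j=\arg\min_{w\in\Delta}\ \frac1L\sum_{t\in W_j}\Big(Z_{jt}-\sum_{i=1}^Nw_iZ_{it}\Big)^2+\lambda\|w\|^2, \tag{1}$$
$$\hat\tau_{jk}=Z_{j,T_j+k}-\sum_i\hat w_{ij}Z_{i,T_j+k},\qquad \widehat{\mathrm{ATT}}_k=\frac1J\sum_j\hat\tau_{jk}. \tag{2}$$
Ties in (1) are broken by minimum norm, as in Spiess et al. (2023). This is the separate ($\nu=0$) member of the partially pooled family of Ben-Michael et al. (2022), with the penalty normalised per treated unit.

## 3 Assumptions

Throughout, $B$ is a constant that does not vary with the sample size.

**Assumption 1 (No anticipation or interference).** $Y_{it}=Y^0_{it}$ whenever unit $i$ has not adopted by period $t$.

**Assumption 2 (Weighted parallel trends).** $Y^0_{it}=\phi_i+\gamma_t+\mu_{it}+\varepsilon_{it}$, where $\phi_i,\gamma_t,\mu_{it}$ are non-random and $|\mu_{it}|\le B$. Each treated unit has weights $w_j^*\in\Delta$ with $\mu_{jt}=\sum_iw^*_{ij}\mu_{it}$ for all $t\le T_j+k$.

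Guggisberg (2025) states the trend restriction for $t<T_j$. It is extended to $T_j+k$ here because the counterfactual would otherwise be unrestricted.

**Assumption 3 (Weight regularity).** $\|w_j^*\|^2\le B/N$ for every $j$.

Thus the effective number of useful donors is proportional to the pool, so the failures below are not caused by useful donors becoming rare.

**Assumption 4 (Extrapolation).** For every $j$ and every $u\in\mathbb R^N$ with $\sum_iu_i=0$,
$$\Big(\sum_iu_i(\mu_{i,T_j+k}-\bar\mu_i)\Big)^2\le\frac BL\sum_{t\in W_j}\Big(\sum_iu_i(\mu_{it}-\bar\mu_i)\Big)^2 .$$

This links balance before adoption to balance afterwards. It holds, for example, with finitely many bounded factors whose sample covariance over each window has eigenvalues bounded away from zero. No rank restriction is imposed.

**Assumption 5 (Infinite-variance shocks).** The shocks are independent across units and periods. Donor shocks have the law of a fixed symmetric variable $\varepsilon$ with
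$$c_0x^{-\alpha}\le\Pr(|\varepsilon|>x)\le C_0x^{-\alpha}\quad(x\ge1),$$
where $1<\alpha<2$ and $c_0>0$. Treated units' shocks have the law of $\sigma\varepsilon$ for some $\sigma\in[0,1]$.

Student $t$ and symmetric stable laws of index $\alpha$ are examples.

Fix deterministic sequences $(N,L,\lambda)$ with $N,L\to\infty$. The estimator is called **consistent** if $\widehat{\mathrm{ATT}}_k-\mathrm{ATT}_k\xrightarrow{p}0$ for every $B$ and every sequence of calendars and outcome models that satisfies Assumptions 1–5 with $J\to\infty$. The growth rate of $J$ is unrestricted.

## 4 Results

A donor's sum of squared shocks has order $L^{2/\alpha}$. The results are therefore stated in terms of the *effective penalty*
$$\lambda_*=\lambda+L^{2/\alpha-1}.$$
All proofs appear in the appendix.

**Theorem 1 (Consistency without a variance).** The estimator is consistent if
$$NL^{1-\alpha}\log L+\frac{N^{2/\alpha}}L\ \ll\ \lambda_*\ \ll\ N .$$

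**Remark.** The usual argument needs the largest sample covariance between the treated unit's shocks and a donor's shocks to vanish (Ferman, 2021, Assumption 3.4). For $\sigma=1$ that maximum diverges once $N\gg L^{\alpha-1}$. When $\alpha\le\sqrt2$, it therefore diverges in every case covered by the theorem.

**Theorem 2 (Exact condition for a given penalty).** Suppose $N\ll L/\log L$. The estimator is consistent if and only if
$$NL^{1-\alpha}\log L\ \ll\ \lambda_*\ \ll\ N. \tag{3}$$
In particular, if $\lambda=O(L^{2/\alpha-1})$, it is consistent if and only if
$$L^{2/\alpha-1}\ \ll\ N\ \ll\ \frac{L^{\alpha+2/\alpha-2}}{\log L}. \tag{4}$$

**Remarks.**

(i) For a common window length, $N\ll L/\log L$ is implied by the asymptotic scheme of Guggisberg (2025). The counterexamples have one cohort, one factor and $\sigma=1$.

(ii) Below the window (4), donor outliers act as a ridge penalty of size $L^{2/\alpha-1}$. This penalty grows with the pre-period and overrides the trends.

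(iii) Above the window, the weights are spent on donors whose outliers happen to coincide with those of the treated unit. About $NL^{1-\alpha}\log L$ donors have chance covariance of order one with that unit, and each attracts weight of order $1/\lambda_*$. Consistency fails when their total is not negligible.

**Theorem 3 (The limits of ridge tuning).** A sequence $\lambda$ that makes the estimator consistent exists if and only if
$$L^{(2-\alpha)/\alpha}\ \ll\ N\ \ll\ L^{\alpha/(2-\alpha)}. \tag{5}$$

**Remarks.**

(i) The upper edge has a third cause. In a very large pool, every period has donors with enormous outliers in that period. Tiny weights on them act as period dummies and conceal a mismatch in trends.

(ii) The counterexamples at both edges can use one cohort and $\sigma=0$. All treated units then have the same demeaned pre-treatment series. By convexity, every pooling parameter $\nu\in[0,1]$ gives the same weights, so partial pooling does not enlarge (5).

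(iii) The counterexample at the upper edge works for all $\lambda\ge0$ simultaneously. It therefore also applies to cross-validated penalties.

**Example (Student shocks with 1.5 degrees of freedom).** Let $N=L^a$. The theorems give the following.

| Exponent $a$ | $\lambda=0$ | Best $\lambda$ |
|---|---|---|
| $0<a\le1/3$ | inconsistent | inconsistent |
| $1/3<a<5/6$ | consistent | consistent |
| $5/6\le a<1$ | inconsistent | consistent |
| $1\le a<3$ | not determined here | consistent |
| $a\ge3$ | inconsistent | inconsistent |

For $1/3<a<3$, the choice $\lambda=N/\log L$ works.

The last result combines two familiar devices, a smooth version of the loss of Huber (1964) and a cap on each weight.

**Theorem 4 (An estimator with no window).** Let $n=\min(N,L)$ and $\varphi(x)=\sqrt{1+x^2}$. Choose weights by minimising
$$\frac1L\sum_{t\in W_j}\varphi\Big(Y_{jt}-\sum_iw_iY_{it}-\kappa\Big)$$
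over $\kappa\in\mathbb R$ and $w\in\Delta$ with $\|w\|_\infty\le(\log n)/N$. Then (2) is consistent whenever $N,L\to\infty$.

## 5 Practical diagnostics

Guggisberg (2025) recommends reporting pre-treatment gaps and the effective-donor count $1/\|\hat w_j\|^2$. These can be misleading under infinite variance. In the large-pool counterexample for Theorem 3 with $\lambda=0$, there is probability at least $1/2$ that all in-sample gaps are zero, the effective-donor count is of order $N$, and at least half the weight is on donors with the wrong trend.

When outliers are prominent, analysts should therefore also refit with the estimator in Theorem 4. If estimates change with the window length, the longest window need not be the most reliable.

## 6 Conclusion

Intercept-shifted SCM can be consistent without a variance, but only when the donor pool and the pre-period are suitably matched. The window (5) shrinks towards $N\approx L$ as $\alpha\downarrow1$.

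The positive results use symmetric independent shocks, never-treated donors and separate fits. The exact condition for a given penalty is proved only for $N\ll L/\log L$. A natural conjecture, not proved here, is that (3) is exact for all $N$ once $N^{2/\alpha}/L$ is added to $\lambda_*$.

## Appendix A: Proofs

### A.1 Preliminary lemmas

Constants $c,C>0$ may change between lines, and "w.h.p." means with probability tending to one.

Fix a treated unit and number its window $1,\dots,L$. Let $\varepsilon_0$ be its shock vector. Let $E=(\varepsilon_1,\dots,\varepsilon_N)$ and $M$ be the $L\times N$ matrices of donor shocks and trends, and let $P$ be the demeaning projection. Put
$$\Lambda=L\lambda,\qquad z=L^{1/\alpha},\qquad H=L\lambda_*=\Lambda+z^2,\qquad d(w)=PM(w^*-w).$$
Then $\hat w$ minimises
$$F(w)=\|P(\varepsilon_0-Ew)+d(w)\|^2+\Lambda\|w\|^2$$
over $\Delta$.

Assumption 5 gives $\mathbb E[\varepsilon^21\{|\varepsilon|\le x\}]\le Cx^{2-\alpha}$ for $x>0$. Let $\zeta_t$ be distinct shocks and let $h$ be independent of them. Truncating each summand at $x$ and applying Chebyshev's inequality gives
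$$\Pr\Big(\Big|\sum_th_t\zeta_t\Big|>x\ \Big|\ h\Big)\le C\sum_t\min\{1,|h_t/x|^\alpha\}. \tag{6}$$
Hence the conditional $p$th absolute moment of the sum is at most $C_p\|h\|_\alpha^p$ for $p<\alpha$. Truncation also gives $\Pr(\|\varepsilon_i\|>Kz)\le CK^{-\alpha}$.

The proofs compare $F$ with a problem that has no trends. Define
$$G(w)=\|\varepsilon_0-Ew\|^2+\Lambda\|w\|^2,\qquad Q(u)=\|Eu\|^2+\Lambda\|u\|^2 .$$
For fixed $s\in(0,1]$, let $v$ be the minimum-norm minimiser of $G$ over $\{w\ge0:\sum_iw_i\le s\}$. Let $v^{(i)}$ solve the same problem without donor $i$. Define
$$g_i=\langle\varepsilon_0-Ev,\varepsilon_i\rangle-\Lambda v_i,\qquad \rho=\frac1s\sum_iv_ig_i,$$
$$\xi_i=\langle\varepsilon_0-Ev^{(i)},\varepsilon_i\rangle,\qquad a_i=\min_{u:\,u_i=1}Q(u).$$
Here $\rho$ is the shadow price of weight and $a_i$ is the curvature associated with donor $i$.

Finally, let $S=E(E^\top E+\Lambda I)^+E^\top$. Then $0\preceq S\preceq I$ and, by Cauchy–Schwarz,
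$$\langle Eu,h\rangle^2\le Q(u)\,h^\top Sh. \tag{7}$$

**Lemma 1 (Deleting a donor).**

(a) $\rho\ge0$, and $g_i\le\rho$ with equality if $v_i>0$. If $\rho>0$, then $\sum_iv_i=s$.

(b) If $a_i>0$, then
$$v_i\le\frac{|\xi_i|}{a_i},\qquad -|\xi_i|\le g_i\le|\xi_i|\Big(1+\frac{\|\varepsilon_0\|}{s\sqrt{a_i}}\Big).$$

(c) If $\xi_i>2\rho$, then $v_i\ge\xi_i/\{4(\|\varepsilon_i\|^2+\Lambda)\}$.

*Proof.* In $\mathbb R^{L+N}$ put $y=(\varepsilon_0,0)$ and $p_i=(\varepsilon_i,\sqrt\Lambda\,\mathbf e_i)$. The point $\chi=\sum_iv_ip_i$ is the projection of $y$ on $\mathrm{conv}\{0,sp_1,\dots,sp_N\}$. Also $g_i=\langle y-\chi,p_i\rangle$ and $s\rho=\langle y-\chi,\chi\rangle$. The projection inequalities at the vertices give $\rho\ge0$ and $g_i\le\rho$. Equality must then hold throughout $s\rho=\sum_iv_ig_i\le\rho\sum_iv_i\le s\rho$, which proves (a).

Use primes for the problem without donor $i$. The projection inequality for $\chi$, followed by (a) for $\chi'$, gives
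$$a_iv_i^2\le\|\chi-\chi'\|^2\le\langle y-\chi',\chi-\chi'\rangle\le v_i(\xi_i-\rho'). \tag{8}$$
If $v_i=0$, then $\chi=\chi'$ and $g_i=\xi_i$, so (b) holds.

If $v_i>0$, then $g_i=\rho\ge0$. Moreover (8) gives $\rho'\le\xi_i$, $v_i\le\xi_i/a_i$ and $\|\chi-\chi'\|\le\xi_i/\sqrt{a_i}$. Since $\rho,\rho'\ge0$, both $\chi$ and $\chi'$ lie within $\|y\|/2$ of $y/2$. Therefore
$$s(\rho-\rho')=\langle y-\chi-\chi',\chi-\chi'\rangle\le\|\varepsilon_0\|\,\xi_i/\sqrt{a_i},$$
which completes (b).

For (c), (8) gives $\xi_i/2\le\xi_i-g_i=\langle\chi-\chi',p_i\rangle\le\sqrt{v_i\xi_i}\,\|p_i\|$. ∎

The next two lemmas assume
$$N\ll H^{\alpha/2},\qquad\log N=O(\log L). \tag{9}$$
This holds in Theorem 1, where $N^{2/\alpha}\ll H\ll NL$. It also holds in Theorem 2, where $N\ll L$.

**Lemma 2 (Curvatures and scores).** Assume (9). Put $b_i=1+H/\max(a_i,1)$ and $U_i=b_i|\xi_i|$.

(a) Every fixed moment of $b_i$ is bounded, and $\min_ia_i/L\to\infty$ in probability.

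(b) For $x\ge2$, $\mathbb E[b_i1\{U_i\ge x\}]\le CLx^{-\alpha}\log x$.

(c) If $N\ll L/\log L$, then $\|v\|_\infty\xrightarrow{p}0$ and, uniformly in $x\ge2$,
$$\Pr(|\xi_i-\langle\varepsilon_0,\varepsilon_i\rangle|>x)=o(Lx^{-\alpha}\log x).$$

Part (a) and Lemma 1 imply that w.h.p., for all $i$,
$$\frac1{a_i}\le\frac{b_i}H,\qquad v_i\le\frac{U_i}H,\qquad g_i\le\Theta U_i,\qquad\text{where }\ \Theta=1+\frac{\|\varepsilon_0\|}{s\sqrt H}=O_p(1). \tag{10}$$

*Proof.* **Step 1 (Curvature).** If $\Lambda\ge z^2$, then $a_i\ge H/2$ and $b_i\le3$. In that case set $b^{(1)}=b^{(2)}=3$.

Otherwise $H\le2z^2$ and $N\ll L$. Condition on the shocks of all units other than $i$. Take a block of $n'$ periods, where $n'$ is a fixed fraction of $L$. Within the block, let $\Pi$ project on the orthogonal complement of the other donors' shock vectors. Eventually $\operatorname{tr}\Pi\ge3n'/4$, so at least $n'/2$ periods have $\Pi_{tt}\ge1/2$.

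For $x\ge1$, let $q$ count those periods in which also $|\varepsilon_{it}|>2x$. The corresponding vectors $\varepsilon_{it}\Pi\mathbf e_t$ have norm greater than $x$. Kleitman (1970) proved that at most $\binom q{\lfloor q/2\rfloor}\le2^q/\sqrt{q+1}$ of the signed sums of $q$ such vectors lie in any ball of radius $x$. The signs of the shocks are uniform given their magnitudes, and $q$ is binomial with mean at least $cLx^{-\alpha}$. Hence
$$\Pr(\|\Pi\varepsilon_i\|\le x)\le\mathbb E(q+1)^{-1/2}\le C(x/z)^{\alpha/2}.$$

Split the window into halves. Let $D_1,D_2$ be the distances, within each half, from $\varepsilon_i$ to the span of the other donors. Splitting a half into $m$ independent blocks gives
$$\Pr(D_r\le x)\le C_m(x/z)^{m\alpha/2}\qquad(x\ge1)$$
for every fixed $m$. Thus $b^{(r)}=1+H/\max(D_r^2,1)$ has bounded conditional moments of all orders. Since $a_i\ge D_r^2$, it follows that $b_i\le b^{(r)}$ for $r=1,2$.

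A union bound now gives $\max_ib_i\le L^\delta$ w.h.p. for every $\delta>0$. Since $H\ge L^{2/\alpha}$ and $\alpha<2$, (a) follows.

**Step 2 (Deleting a period).** Let $\tilde v$ solve the trend-free problem without period $t$. Put $u=v-\tilde v$ and $\tilde e=\varepsilon_{0t}-(E\tilde v)_t$. Adding the two first-order conditions gives $Q(u)\le\tilde e\,(Eu)_t$. By (7), $(Eu)_t^2\le S_{tt}Q(u)$. So $(Eu)_t=\vartheta\tilde e$ for some $\vartheta\in[0,S_{tt}]$, and
$$|(Ev)_t|=|(1-\vartheta)(E\tilde v)_t+\vartheta\varepsilon_{0t}|\le|(E\tilde v)_t|+S_{tt}|\varepsilon_{0t}|.$$
The vector $\tilde v$ is independent of period $t$, and $S$ is independent of $\varepsilon_0$. Thus (6) gives, for all $x>0$,
$$\Pr(|(Ev)_t|>x)\le C\eta x^{-\alpha},\qquad \eta=\mathbb E\|\tilde v\|_\alpha^\alpha+\mathbb ES_{tt}\le2 .$$
Integrating this bound gives, for $x\ge2$,
$$\mathbb E\min\{1,|(Ev)_t/x|^\alpha\}\le C\eta x^{-\alpha}\{1+\log(x^\alpha/\eta)\}. \tag{11}$$
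The same argument applies to $v^{(i)}$.

**Step 3 (Scores).** Write $\xi_i=\xi^{(1)}+\xi^{(2)}$ according to the two halves. Then
$$b_i1\{U_i\ge x\}\le b^{(2)}1\{b^{(2)}|\xi^{(1)}|\ge x/2\}+b^{(1)}1\{b^{(1)}|\xi^{(2)}|\ge x/2\}.$$
Given the other units' shocks, the halves are independent. By (6) and the bounded $(1+\alpha)$th moments from Step 1, the conditional expectation of the right side is at most
$$C\sum_t\min\{1,|(\varepsilon_0-Ev^{(i)})_t/x|^\alpha\}.$$
Now (11), and the analogous bound for $\varepsilon_{0t}$, prove (b).

**Step 4 (Small donor pools).** Suppose $N\ll L/\log L$. By (10) and (b), for each $\delta>0$,
$$\Pr(\|v\|_\infty>\delta)\le o(1)+C_\delta NLH^{-\alpha}\log H\le o(1)+C_\delta\frac{N\log L}L\to0 .$$
This also holds after deleting a donor and a period. Since $\|\tilde v\|_\alpha^\alpha\le\|\tilde v\|_\infty^{\alpha-1}\le1$ and $\mathbb ES_{tt}\le N/L$, it follows that $\eta\to0$. Applying (6) and (11) to $\langle Ev^{(i)},\varepsilon_i\rangle$ proves (c). ∎

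**Lemma 3 (Expansion of the objective).** Assume (9). Let $h$ range over the vector of ones $\mathbf 1$ and the columns of $PM$. Then
$$\max_hh^\top Sh=o_p(L),\qquad\Pr(\mathbf 1^\top S\mathbf 1>L/2)\le Ce^{-cL}.$$
Moreover, uniformly over $h$ and $w\in\Delta$,
$$|\langle\varepsilon_0-Ew,h\rangle|\le o_p(1)\big\{L+\sqrt{LQ(w-v)}\big\}, \tag{12}$$
$$F(w)=G(v)-2\sum_i(w_i-v_i)g_i+Q(w-v)+\|d(w)\|^2+o_p(1)\{L+Q(w-v)\}. \tag{13}$$

*Proof.* If $\Lambda<z^2$, then $\operatorname{tr}S\le N\ll L$. Otherwise
$$\operatorname{tr}S\le\sum_t\min\Big\{1,\sum_i\varepsilon_{it}^2/\Lambda\Big\}.$$
This is a sum of independent variables in $[0,1]$, with mean at most $CLN\Lambda^{-\alpha/2}\ll L$. In both cases $\operatorname{tr}S=o_p(L)$ and $\Pr(\operatorname{tr}S>L/8)\le Ce^{-cL}$.

Multiply the rows of $(\varepsilon_0,E)$ by independent uniform signs, collected in a diagonal matrix $\Omega$. This preserves the law of the shocks and leaves $v$ unchanged. It changes $e=\varepsilon_0-Ev$ to $\Omega e$, and $S$ to $\Omega S\Omega$. Since $\|e\|^2\le G(0)=\|\varepsilon_0\|^2$, Hoeffding's inequality gives
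$$\max_h|\langle e,h\rangle|=O_p(z\sqrt{\log N})=o_p(L).$$

For a fixed matrix $A$ and a uniform sign vector $\omega$, Vershynin (2018, Theorem 6.3.2) gives $\Pr(\|A\omega\|>\|A\|_F+x\|A\|_{\rm op})\le2e^{-cx^2}$. Taking $A=S^{1/2}\operatorname{diag}(h)$ yields
$$\Pr\big(\sqrt{h^\top Sh}>\|h\|_\infty(\sqrt{\operatorname{tr}S}+x)\big)\le2e^{-cx^2}.$$
Both claims about $S$ follow, the first by a union bound. Then (7) gives (12).

Finally,
$$F(w)=G(w)-\langle\varepsilon_0-Ew,\mathbf 1\rangle^2/L+2\langle\varepsilon_0-Ew,d(w)\rangle+\|d(w)\|^2 .$$
Expand $G$ around $v$, and use (12) with $\|w^*-w\|_1\le2$, to obtain (13). ∎

### A.2 Theorem 1

**Step 1 (The price is small).** Fix $s\in(0,1]$. Integrating Lemma 2(b) gives
$$\mathbb E[U_i1\{U_i\ge x\}]\le CLx^{1-\alpha}\log x .$$
Taking $x=z$ shows that $\mathbb E|\xi_i|\le Cz\log L\ll L$.

Suppose $\rho\ge\delta L$ and $\Theta\le K$, for fixed $\delta$ and $K$. Then Lemma 1(a) and (10) give
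$$s=\sum_iv_i\le\frac1H\sum_iU_i1\{U_i\ge\delta L/K\}.$$
The right side has mean $O(NL^{2-\alpha}\log L/H)\to0$. Hence $\rho=o_p(L)$.

**Step 2 (The trends are balanced).** Let $K\to\infty$ so slowly that $K^{2-\alpha}H\ll NL$. Put $w_i^\circ=w_i^*1\{\|\varepsilon_i\|_\infty\le Kz\}$. Independence, symmetry and Assumption 3 give
$$\mathbb E\|w^\circ-w^*\|_1\le CK^{-\alpha}\to0,\qquad\mathbb EQ(w^\circ)\le CK^{2-\alpha}H/N\ll L .$$

Take $w=v+\theta w^\circ$, with $\theta\ge0$ chosen so that $w\in\Delta$. W.h.p. this is possible with $\theta\le2$, and $\|w-w^*\|_1\le2s+o_p(1)$. By Lemma 1(b),
$$-\sum_iw_i^\circ g_i\le\sum_iw_i^*|\xi_i|=o_p(L).$$
Thus (13) gives $F(w)\le G(v)+4B^2s^2L+o_p(L)$.

At the estimated weights, $\sum_i(\hat w_i-v_i)g_i\le\rho=o_p(L)$. So $F(\hat w)\le F(w)$ and (13) imply
$$Q(\hat w-v)+\|d(\hat w)\|^2\le\{4B^2s^2+o_p(1)\}L .$$
By Lemma 2(a),
$$\|\hat w\|_\infty\le s+\{Q(\hat w-v)/\min_ia_i\}^{1/2}=s+o_p(1).$$
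Put $\hat\kappa=\langle\varepsilon_0-E\hat w,\mathbf 1\rangle/L$. Since $s$ is arbitrary, these bounds and (12) give
$$\|d(\hat w)\|^2/L\xrightarrow{p}0,\qquad\|\hat w\|_\infty\xrightarrow{p}0,\qquad\hat\kappa\xrightarrow{p}0. \tag{14}$$

**Step 3 (The intercept converges in mean).** The pair $(\hat w,\hat\kappa)$ minimises
$$\|\varepsilon_0-Ew+d(w)-\kappa\mathbf 1\|^2+\Lambda\|w\|^2 .$$
Let $w^0\in\Delta$ minimise this with $\kappa=0$, and let $r$ be its residual vector.

Deleting the $t$th summand and refitting cannot decrease the absolute residual at $t$, as is seen by adding the two optimality inequalities. The refitted weights are independent of period $t$. So (6) gives $\mathbb E|r_t|^p\le C$ for any fixed $p\in(1,\alpha)$.

With $u=\hat w-w^0$, the two first-order conditions give
$$\|Eu+PMu+\hat\kappa\mathbf 1\|^2+\Lambda\|u\|^2\le|\hat\kappa|\,\|r\|_1 .$$
Also $\|PMu\|\le2B\sqrt L$, and minimising over $u$ shows that
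$$\|Eu+\hat\kappa\mathbf 1\|^2+\Lambda\|u\|^2\ge\hat\kappa^2(L-\mathbf 1^\top S\mathbf 1).$$
On $\{\mathbf 1^\top S\mathbf 1\le L/2\}$ these inequalities imply $|\hat\kappa|\le C(1+\|r\|_1/L)$. This bound has bounded $p$th moment, so it is uniformly integrable.

The complementary event is exponentially unlikely. Since $|\hat\kappa|\le\sum_{i=0}^N|\bar\varepsilon_i|$, Hölder's inequality bounds its contribution to $\mathbb E|\hat\kappa|$ by $CNe^{-cL}\to0$. Hence $\mathbb E|\hat\kappa|\to0$.

**Step 4 (Averaging over treated units).** Assumptions 1, 2 and 4 give
$$|\hat\tau_{jk}-\tau_{jk}-\varepsilon_{j,T_j+k}|\le\sqrt{B/L}\,\|d(\hat w)\|+|\hat\kappa|+\Big|\sum_i\hat w_i\varepsilon_{i,T_j+k}\Big|. \tag{15}$$
The first term is bounded, so it tends to zero in mean by (14). The second was handled in Step 3. The shocks in the third are independent of $\hat w$, so its mean is at most $C\,\mathbb E\|\hat w\|_\alpha\to0$.

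The argument applies to any sequence of treated units, so the convergence is uniform in $j$. Finally, $J^{-1}\sum_j\varepsilon_{j,T_j+k}\xrightarrow{p}0$ by (6). ∎

### A.3 Theorem 2

Since $N\ll L$ implies $N^{2/\alpha}/L\ll\lambda_*$, sufficiency follows from Theorem 1. For necessity, suppose the estimator is consistent.

**Step 1 (A test design).** Let all treated units adopt together. Choose $f\in\{-1,0,1\}^L$ with $\sum_tf_t=0$ and at most one zero entry. Give each donor a label $\ell_i=\pm1$. Donors labelled $-1$ have trend $f$, and all other units have trend zero. Write $\beta(w)=\sum_{i:\ell_i=-1}w_i$, so that $d(w)=-\beta(w)f$.

At the target date, set $f$ equal to $1$ or to $-1$. If at least a fixed fraction of the labels equal $+1$, both choices satisfy the assumptions. They give the same weights, and their estimates differ by $2J^{-1}\sum_j\beta(\hat w_j)$. Consistency therefore requires
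$$\mathbb E\beta(\hat w)\to0, \tag{16}$$
uniformly over such labellings.

For the rest of this proof, draw independent uniform labels, independently of the shocks. Then $\beta(\hat w)\xrightarrow{p}0$.

By Lemma 2(a), $E^\top E+\Lambda I$ is invertible w.h.p., and its inverse has diagonal entries $1/a_i$. Let $\mathcal S$ be a set of donors determined by the shocks alone. Cauchy–Schwarz, followed by Markov's inequality over the labels, gives
$$\Big(\sum_{i\in\mathcal S}\ell_iu_i\Big)^2\le O_p(1)\,Q(u)\sum_{i\in\mathcal S}\frac1{a_i}\quad\text{uniformly in }u. \tag{17}$$

**Step 2 (Necessity of $\lambda_*\ll N$).** This step allows any $\sigma\in[0,1]$. Change the treated trend to $f$, keep all shocks, and call the new weights $\hat w'$. The argument of Step 1 gives $\beta(\hat w')\xrightarrow{p}1$. So $u=\hat w'-\hat w$ has $\beta:=\beta(u)\xrightarrow{p}1$.

Adding the first-order conditions of the two problems gives
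$$\|PEu+\beta f\|^2+\Lambda\|u\|^2\le\langle f,Eu+\beta f\rangle .$$
It follows that
$$Q(u)\le|\beta(1-\beta)|L+3|\langle Eu,f\rangle|+\langle Eu,\mathbf 1\rangle^2/L .$$
By (7) and Lemma 3, $Q(u)=o_p(L)$.

Now $\sum_i\ell_iu_i=-2\beta$, and $\sum_i1/a_i=O_p(N/H)$ by Lemma 2(a). So (17) gives $4+o_p(1)\le o_p(1)\,NL/H$. This forces $H\ll NL$.

**Step 3 (Coincident outliers).** Take $\sigma=1$ and $s=1$. Suppose that along a subsequence
$$R:=NL^{2-\alpha}\log L/H\ge R_0>0 .$$
For a constant $K\ge1$, put
$$x=L(R/K)^{1/\alpha},\qquad n_*=NLx^{-\alpha}\log L=KH/L .$$
Then $x/L$ is bounded away from zero and $n_*\to\infty$. Eventually $x^\alpha\le L^{3-2/\alpha}$, so $z^2/x\ge L^\delta$ for some $\delta>0$ depending only on $\alpha$.

It is claimed that w.h.p. at least $cn_*$ donors satisfy
$$\xi_i>2x,\qquad\|\varepsilon_i\|^2\le Cz^2, \tag{18}$$
where $c$ and $C$ do not depend on $K$.

For a large constant $K_0$, define
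$$\mathcal T=\{t:K_0x/z\le|\varepsilon_{0t}|\le z\},\qquad\Sigma=\sum_{t\in\mathcal T}|\varepsilon_{0t}|^\alpha .$$
By Assumption 5, each interval $(y,K_0y]$ with $y\ge1$ contributes an amount of constant order to $\mathbb E|\varepsilon|^\alpha$. Hence $\mathbb E\Sigma\asymp L\log L$. Since $\operatorname{Var}\Sigma\le L\,\mathbb E\Sigma$, also $\Sigma\asymp L\log L$ w.h.p.

Condition on such an $\varepsilon_0$ and fix a donor $i$. For $t\in\mathcal T$, let $A_t$ be the event that the following three conditions hold:

- $3x/|\varepsilon_{0t}|<|\varepsilon_{it}|\le z$;
- $|\varepsilon_{0r}\varepsilon_{ir}|\le3x$ for all $r\in\mathcal T\setminus\{t\}$;
- $\sum_{r\ne t}\varepsilon_{ir}^2\le C_1z^2$.

For large $K_0$, the first condition has probability at least $c|\varepsilon_{0t}|^\alpha x^{-\alpha}$. The other two are independent of it. They jointly have probability at least $1/2$ for large $C_1$, because $\Sigma x^{-\alpha}\to0$. The events $A_t$ are disjoint, so their union has probability at least $c\Sigma x^{-\alpha}$.

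These events involve only magnitudes. Given $A_t$, there is probability at least $1/4$ that the $t$th term of $\langle\varepsilon_0,\varepsilon_i\rangle$ is positive and the sum of the other terms is non-negative.

Donors are independent given $\varepsilon_0$. So w.h.p. at least $cn_*$ of them have $\langle\varepsilon_0,\varepsilon_i\rangle>3x$ and $\|\varepsilon_i\|^2\le Cz^2$. By Lemma 2(c), only $o_p(n_*)$ donors have $|\xi_i-\langle\varepsilon_0,\varepsilon_i\rangle|>x$. This proves the claim.

**Step 4 (The price is large).** If $\rho<x$, then Lemma 1(c) and (18) give
$$1\ge\sum_iv_i\ge cn_*x/H\ge cK^{1-1/\alpha}R_0^{1/\alpha}.$$
Fix $K$ so large that this is impossible. Then w.h.p. $\rho\ge x$, and hence $v\in\Delta$.

**Step 5 (Contradiction).** Define
$$V(w)=2\sum_iw_i(\rho-g_i)+Q(w-v).$$
This function is convex and non-negative on $\Delta$, with $V(v)=0$. By (13),
$$F(w)=G(v)+V(w)+\beta(w)^2\|f\|^2+o_p(1)\{L+V(w)\}.$$
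Comparing $\hat w$ with $(1-\theta)\hat w+\theta v$, for fixed $\theta\in(0,1)$, gives
$$\theta V(\hat w)\le\{\beta(\hat w)+\theta\}^2L+o_p(1)\{L+V(\hat w)\}.$$
Thus $V(\hat w)\le\{\theta+o_p(1)\}L$ for every $\theta$, and so $V(\hat w)=o_p(L)$.

Let $\mathcal S=\{i:g_i\ge x/2\}$. This set depends only on the shocks and contains the support of $v$. The weight of $\hat w$ outside $\mathcal S$ is at most $V(\hat w)/x=o_p(1)$. Together with (16), this gives $\sum_{\mathcal S}\ell_i\hat w_i\xrightarrow{p}1$.

In contrast, $\sum_{\mathcal S}\ell_iv_i\xrightarrow{p}0$. Indeed, given the shocks it has mean zero and variance $\|v\|^2\le\|v\|_\infty$, which vanishes by Lemma 2(c).

Finally, (10), Lemma 2(b) and the tightness of $\Theta$ give
$$\sum_{i\in\mathcal S}\frac1{a_i}\le\frac1H\sum_ib_i1\{U_i\ge x/(2\Theta)\}=O_p(n_*/H)=O_p(1/L).$$
Apply (17) with $u=\hat w-v$, for which $Q(u)\le V(\hat w)$. The result is $1+o_p(1)\le o_p(L)\,O_p(1/L)$, a contradiction. Hence $R\to0$, which completes (3). Substituting $\lambda_*\asymp L^{2/\alpha-1}$ gives (4). ∎

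### A.4 Theorem 3

**Step 1 (Sufficiency and the lower edge).** Under (5),
$$\delta:=L^{1-\alpha}\log L+\frac{N^{2/\alpha-1}}L+\frac{L^{2/\alpha-1}}N\to0 .$$
Theorem 1 then applies with $\lambda=N\sqrt\delta$.

If $N=O(L^{2/\alpha-1})$ along a subsequence, then $\lambda_*\ll N$ is impossible. Step 2 of Section A.3 rules out consistency in that case.

It remains to treat a subsequence with $N\ge c_1L^{\alpha/(2-\alpha)}$. Use the test design with $\sigma=0$ and with $\lceil\pi N\rceil$ labels equal to $+1$, for a constant $\pi>0$ chosen below. Put $X_i=\varepsilon_i+f\,1\{\ell_i=-1\}$, so that $F(w)=\|PXw\|^2+\Lambda\|w\|^2$. No constant below depends on $\pi$.

**Step 2 (Selecting donors).** Call a shock *large* if its magnitude exceeds $z$. A donor has no large shock in the window with probability at least $c$. So the set $\mathcal D$ of such donors has size at least $cN$ w.h.p.

For each period $t$, consider the donors with no large shock in any other period of the window. For each sign, select among them the one that maximises $\pm\varepsilon_{it}$, breaking ties by index. Call the maximum $z_t^\pm$. For $x\ge1$,
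$$\Pr(z_t^\pm\le x)\le\exp(-cNx^{-\alpha}).$$
Consequently $\mathbb E\max(z_t^\pm,1)^{-2}\le CN^{-2/\alpha}$. A union bound also shows that w.h.p.
$$z_{\min}:=\min_{t,\pm}z_t^\pm\ge(N/\log^2L)^{1/\alpha}\gg L .$$
On this event the $2L$ selected donors are distinct and lie outside $\mathcal D$.

Condition on the positions and values of all large shocks, which determine these selections. The remaining shocks are independent, bounded by $z$, and have bounded absolute mean. By Bernstein's inequality, the following hold in every period, except with probability $CLe^{-cL/z}\to0$:

- the average absolute shock over $\mathcal D$ is at most $C$;
- the absolute non-large shocks of the selected donors sum to at most $CL$.

**Step 3 (An exact fit with small norm).** Let $h$ be the average of $X_i$ over $\mathcal D$, so that $\|h\|_\infty\le C$. For $\omega\in\mathbb R^L$, give the selected donor $(t,\pm)$ the weight $\max(\pm\omega_t,0)/z_t^\pm$.

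The weighted sum of the selected donors' series is $\omega+\Psi(\omega)$, where $\Psi$ collects their trends and non-large shocks. Here $\Psi(0)=0$, and $\Psi$ is Lipschitz in $\|\cdot\|_\infty$ with constant $CL/z_{\min}\le1/2$. By the contraction theorem, $\omega+\Psi(\omega)=-h$ has a solution with $\|\omega\|_\infty\le2\|h\|_\infty$.

Combine these weights with the uniform weights on $\mathcal D$, and divide by the total, which is at least one. The result is $w\in\Delta$ with $Xw=0$ and
$$\|w\|^2\le\frac CN+C\sum_{t,\pm}(z_t^\pm)^{-2}.$$
Since $LN^{-2/\alpha}\le C/N$, Markov's inequality gives $\|w\|^2\le C_2/N$ with probability at least $1/2$.

**Step 4 (Bias).** On that event $\|\hat w\|\le\|w\|$ for every $\lambda\ge0$. This follows from optimality if $\lambda>0$, and from the tie-breaking rule if $\lambda=0$. By Cauchy–Schwarz,
$$1-\beta(\hat w)\le\sqrt{\lceil\pi N\rceil\,C_2/N}\le1/2$$
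for small $\pi$ and large $N$. So $\mathbb E\beta(\hat w)\ge1/4$, contradicting (16). ∎

### A.5 Theorem 4

Let $\Delta_n$ denote the capped simplex.

**Step 1 (Donor noise is uniformly small).** The cap implies
$$\sup_{w\in\Delta_n}\frac{\|Ew\|_1}L\le\frac{\log n}{NL}\max_{a\in\{\pm1\}^L,\ b\in\{\pm1\}^N}a^\top Eb .$$
Truncate the shocks at $x=n^{1/(2\alpha)}$. By the sub-Gaussian maximal inequality, the bounded part contributes at most $Cx\sqrt{NL(N+L)}$ to the expected maximum. The remainder contributes at most $CNLx^{1-\alpha}$. Hence
$$\mathbb E\sup_{w\in\Delta_n}\|Ew\|_1/L\le Cn^{-(\alpha-1)/(2\alpha)}\log n\to0. \tag{19}$$

**Step 2 (The trends are balanced).** Absorb unit effects and trend means into $\kappa$. Since $\varphi$ is 1-Lipschitz, (19) shows that the criterion equals
$$\frac1L\sum_t\varphi(\varepsilon_{0t}+d_t(w)-\kappa)+o_p(1)$$
uniformly. Since $|x|\le\varphi(x)\le1+|x|$, the minimising $\kappa$ lies w.h.p. in a fixed bounded interval.

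Subtract $L^{-1}\sum_t\varphi(\varepsilon_{0t})$, which does not affect the minimiser. By symmetrisation and contraction, the expected uniform deviation of the resulting average from its mean is at most
$$\frac4L\,\mathbb E\sup_{w,\kappa}|\langle\omega,d(w)-\kappa\mathbf 1\rangle|\le\frac{C\log n}{\sqrt L}\to0,$$
where $\omega$ is a uniform sign vector. The inequality uses the cap and $\mathbb E|\langle\omega,h\rangle|\le\|h\|$.

The function $\Phi(x)=\mathbb E\varphi(\varepsilon_{0t}+x)$ is even, and $\Phi''\ge c$ on bounded intervals, uniformly in $\sigma\in[0,1]$. The mean of the centred average is therefore at least
$$c\|d(w)-\kappa\mathbf 1\|^2/L\ge c\|d(w)\|^2/L .$$

Delete the coordinates of $w^*$ that exceed $(\log n)/(2N)$, and renormalise. Assumption 3 bounds the deleted mass by $2B/\log n$. The resulting vector $w^\circ$ is eventually in $\Delta_n$ and has $\|d(w^\circ)\|_\infty\to0$. Comparison with $(w^\circ,0)$ gives $\|d(\hat w)\|^2=o_p(L)$.

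**Step 3 (Conclusion).** The first term on the right of (15) tends to zero in mean by Step 2. The second is at most $|\bar\varepsilon_0|+\sup_{\Delta_n}\|Ew\|_1/L$, which tends to zero in mean by (6) and (19). The third does so because $\|\hat w\|_\infty\le(\log n)/N\to0$. Averaging over treated units as in Section A.2 completes the proof. ∎
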